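# The Size of Correlation Persistence Diagrams: a Threshold at Polynomial Window Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees for the anomaly detection method TADA use the bound $\binom{D}{d+1}$ on the number of points in the order $d$ Vietoris–Rips diagram of a correlation matrix of $D$ channels. For fixed $d\ge1$, with points counted with multiplicity, we prove that this bound has the right worst-case order of magnitude if and only if the window length $\Delta$ is at least a positive power of $D$. More precisely, let $\kappa=\log D/\log(2+\Delta/\log D)$. Every diagram has at most $C_dD^{d+1}e^{-c\kappa}$ points. For $D$ large and $\Delta\ge(\log D)^{6d(d+1)}$, an example matches this bound up to a factor of order $\log(2+\kappa)$ in the exponent. The upper bound follows from a new estimate for geometric graphs. This estimate also shows that a triangle-free unit ball graph, or a contact graph of congruent balls, with $n$ vertices in $\mathbb R^m$ has at most $n^{2-c/\log(2+m/\log n)}$ edges.

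## 1 Introduction

Persistent homology gives a way to follow the dependence between the channels of a multivariate time series. In the TADA procedure of Chazal, Levrard and Royer (2024), each window of $\Delta$ observations of $D$ channels is turned into a correlation matrix, and then into Vietoris–Rips persistence diagrams. These diagrams are treated as discrete measures, and their mean is quantized.

The error bounds for this quantization involve a bound $M$ on the mass of a diagram. Section 3.3 of that paper obtains one by counting simplices: an order $d$ diagram has at most $\binom D{d+1}$ points. For arbitrary weighted graphs this count has the right order, as Turán graphs show (see Beers and Botnan, 2025). A correlation matrix, however, has rank less than $\Delta$. We ask how much this lowers the count.

The question is geometric, since normalized channels are $D$ points of $\mathbb R^\Delta$. In fixed dimension, Goff (2011) proved that the first Betti number is $O(D)$ and that the $d$-th is $o(D^d)$ for $d\ge2$. Schweinhart (2021) proved a linear bound for the whole order $1$ diagram. These arguments use packing constants that are exponential in the dimension. They give nothing once $\Delta$ exceeds a constant multiple of $\log D$. At the other end, realizing a balanced complete bipartite graph requires a dimension linear in $D$ (see Bilu and Linial, 2005). We treat the range in between.

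### 1.1 Contributions

Fix a homology order $d\geq1$, and count points with multiplicity.

- For every window, the diagram has at most $C_dD^{d+1-c/\log(2+\Delta/\log D)}$ points. This saves a power of $D$ when $\Delta\le\lambda\log D$, however large the constant $\lambda$ is. It is $o(D^{d+1})$ whenever $\Delta=D^{o(1)}$.
- For $D$ large and $\Delta\ge(\log D)^{6d(d+1)}$, we construct windows that nearly attain this bound. When $\Delta\ge D^\varepsilon$, their diagrams have order $D^{d+1}$ points. Such diagrams occur with probability at least $1/2$ in a stationary, geometrically $\beta$-mixing series. The case $d=1$ of the construction is essentially due to Karthik and Manurangsi (2019).
- We bound the number of edges of a class of geometric graphs in every dimension. In particular, every triangle-free graph with a fixed positive edge density needs polynomial dimension to be realized as a unit ball graph.

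The upper bounds are the main contribution.

### 1.2 Organization of the paper

Section 2 fixes the setting. Section 3 states the results and compares them with earlier work. Section 4 applies them to TADA and to geometric representations of graphs, and Section 5 lists what remains open. The proofs are in Section 6.

## 2 Setting

Logarithms are natural, and homology has coefficients in a fixed field. The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$. Their values may change between occurrences.

### 2.1 From windows to point clouds

A *window* is a real $D\times\Delta$ matrix, with $D,\Delta\ge2$, whose rows $Y_1,\dots,Y_D$ are nonconstant. Its Vietoris–Rips complex at scale $\alpha$ consists of the sets of channels in which every pair satisfies $1-\operatorname{Cor}(Y_i,Y_j)\le\alpha$.

**Definition 1.** The *size* of a persistence diagram is its number of off-diagonal points, with multiplicity. We write $N_d(D,\Delta)$ for the largest size of the order $d$ diagram of a window.

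Let $x_i\in\mathbb R^\Delta$ be the row $Y_i$, centered and scaled to unit norm. Then $1-\operatorname{Cor}(Y_i,Y_j)=\|x_i-x_j\|^2/2$. Up to a change of scale, the diagram is therefore the Euclidean Vietoris–Rips diagram of $x_1,\dots,x_D$.

For $n\ge2$ points in dimension $m\ge1$, our bounds are expressed through
$$
\kappa(n,m)=\frac{\log n}{\log(2+m/\log n)} .
$$
This quantity increases with $n$ and is at most $\log n/\log2$. For $n$ large and $m\ge(\log n)^2$, it lies between $\log n/\log m$ and $2\log n/\log m$.

We use the following consequence of the stability theorem (Chazal, de Silva and Oudot, 2014). A small enough perturbation of the edge weights cannot decrease the size of a diagram, because each off-diagonal point must then be matched with an off-diagonal point.

### 2.2 Separated graphs

**Definition 2.** A graph whose vertices are distinct points of $\mathbb R^m$ is *separated* if any two distinct edges $xu$ and $xu'$ satisfy
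$$
\|u-u'\|\ge\max(\|u-x\|,\|u'-x\|). \tag{1}
$$

One example is the relative neighborhood graph of a set with distinct pairwise distances. It joins two points when no third point is closer to both than they are to each other. Its relation to order $1$ diagrams is used by Koyama, Mémoli, Robins and Turner (2023). Section 4.2 gives other examples.

## 3 Theoretical results

### 3.1 Size of the diagrams

We start with the upper bound.

**Theorem 3.** *For all $d\ge1$ and $D,\Delta\ge2$,*
$$
N_d(D,\Delta)\le C_d\,D^{d+1}e^{-c\kappa(D,\Delta)} .
$$
*The same bound holds for the order $d$ Vietoris–Rips diagram of any $D$ points of $\mathbb R^\Delta$.*

No assumption is made on the distribution of the data or on the range of the distances. The next result limits any further improvement.

**Theorem 4.** *Let $d\ge1$, let $D$ be large enough in terms of $d$, and let $\Delta\ge(\log D)^{6d(d+1)}$. With $\kappa=\kappa(D,\Delta)$,*
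$$
N_d(D,\Delta)\ge D^{d+1}\exp\big(-C_d(1+\kappa)\log(2+\kappa)\big).
$$
*The lower bound holds already for the Betti number, at a single scale, of a window with entries in $\{0,1\}$.*

Karthik and Manurangsi (2019) used two cosets of a Reed–Solomon code to build dense bipartite graphs of small contact dimension. We use $d+1$ random cosets. Theorem 3 shows that their construction is close to the best possible, and the two theorems together locate the threshold.

**Corollary 5.** *Fix $d\ge1$, and let $D\to\infty$ with $\Delta=\Delta(D)\ge2$. Then*
$$
\liminf\frac{N_d(D,\Delta)}{D^{d+1}}>0\quad\Longleftrightarrow\quad\liminf\frac{\log\Delta}{\log D}>0 .
$$
*If $\Delta\ge(\log D)^{6d(d+1)}$ and $\Delta=D^{o(1)}$, then*
$$
N_d(D,\Delta)=D^{d+1}\exp\Big(-\big(\log D/\log\Delta\big)^{1+o(1)}\Big).
$$

Indeed, $\kappa\to\infty$ along any subsequence on which $\log\Delta/\log D\to0$, while $\kappa$ is bounded when $\Delta\ge D^\varepsilon$. The last formula follows by comparing the two exponents.

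### 3.2 Edges of separated graphs

Theorem 3 is deduced, for all orders $d$, from the following statement.

**Theorem 6.** *A separated graph on $n\ge2$ points of $\mathbb R^m$ has at most*
$$
n^2e^{-c\kappa(n,m)}=n^{2-c/\log(2+m/\log n)}
$$
*edges.*

By (1), edges with a common endpoint make an angle of at least $60^\circ$. The classical argument therefore bounds each degree by the kissing number of $\mathbb R^m$. That number grows exponentially, so the argument stops at $m=C\log n$. Theorem 6 gives $o(n^2)$ edges for all $m=n^{o(1)}$. We know of no earlier bound that does so.

### 3.3 A decomposition of random vectors

Let $z$ be a function from a finite probability space to $\mathbb R^m$, and let $z'$ be an independent copy. For an even integer $j\ge2$, set
$$
[z]_j=\big(\mathbb E\langle z,z'\rangle^j\big)^{1/(2j)}=\|\mathbb E\,z^{\otimes j}\|^{1/j},
$$
where tensors carry the Hilbert–Schmidt norm.

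There are two simple ways for $[z]_j$ to be at most $1$. The vector may be bounded. It may also be long and spread over many directions, like a high-dimensional Gaussian vector, in which case $[z]_j$ grows with $j$. The next result separates these two behaviors.

**Proposition 7.** *For every $\varepsilon\in(0,1)$ there is an integer $L\ge2$ with the following property. In every dimension and for every even $j\ge2$, if $[z]_{jL^2}\le1$, then $z=b+r$ with*
$$
\|b\|\le3\ \text{ everywhere},\qquad [r]_j\le\varepsilon .
$$

The statement is in the spirit of the weak regularity lemma of Frieze and Kannan (1999). What matters here is that $L$ depends on neither $j$ nor $m$. This is the source of the exponential dependence on $\kappa$.

The proof of Theorem 6 goes as follows. A dense separated graph contains two vertex neighborhoods joined by many short edges. Within each neighborhood, (1) bounds inner products from above, and this bounds $[z]_k$ for suitably centered and rescaled points. Because the joining edges are short, their endpoints must be correlated. After a reweighting of these edges, neither term of Proposition 7 can produce that correlation.

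## 4 Applications

### 4.1 The mass parameter in TADA

With unit weights, as in the experiments of Chazal, Levrard and Royer (2024), the mass of a diagram is its size. Their mass bound $M$ and their support bound $N_{\max}$ may thus both be taken to be $C_dD^{d+1}e^{-c\kappa(D,\Delta)}$ for $d\ge1$. Stationarity and geometric mixing do not allow a mass bound below $N_d(D,\Delta)$.

**Proposition 8.** *For all $d\ge1$ and $D,\Delta\ge2$, there is a stationary series in $\mathbb R^D$ with mixing coefficients $\beta(s)\le e^{-s/(2\Delta)}$ such that each window of length $\Delta$ has an order $d$ diagram of size $N_d(D,\Delta)$ with probability at least $1/2$.*

The mean measure of this series has mass at least $N_d(D,\Delta)/2$. These lower bounds concern mass. They do not bound the number of distinct support points or the error of the centroids.

### 4.2 Contact graphs and unit ball graphs

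A *unit ball graph* on distinct points of $\mathbb R^m$ joins the pairs at distance at most $1$. If it is triangle-free, two neighbors of a vertex are at distance greater than $1$, so it is separated. The *contact graph* of a packing of congruent balls is also separated. Rearranging Theorem 6 gives the following.

**Corollary 9.** *Suppose that a graph with $n\ge2$ vertices and $\delta n^2>0$ edges is a triangle-free unit ball graph in $\mathbb R^m$, or the contact graph of a packing of congruent balls in $\mathbb R^m$. Then*
$$
m\ge\big(n^{c/\log(1/\delta)}-2\big)\log n .
$$

For fixed $\delta$, the dimension is at least a power of $n$. Bilu and Linial (2005) proved a bound of order $n/(\lambda_2+1)$ for $\delta n$-regular unit ball graphs of bounded diameter, where $\delta\le1/2$ is fixed and $\lambda_2$ is the second adjacency eigenvalue. Their bound is stronger when $\lambda_2$ is small, whereas Corollary 9 needs no spectral assumption.

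For $n^{2-\varepsilon}$ edges, Corollary 9 gives $m\ge(e^{c/\varepsilon}-2)\log n$. The contact graphs of Karthik and Manurangsi (2019) have that many edges in dimension $(\log n)^{O(1/\varepsilon)}$. In particular, no such graph with $n^{2-o(1)}$ edges exists in dimension $O(\log n)$.

## 5 Conclusion

For $d\ge1$, counting simplices gives the right worst-case order for the mass of a correlation diagram exactly when the window length is at least a power of the number of channels.

Three points remain open. The exponents in Theorems 3 and 4 differ by a factor of order $\log(2+\kappa)$. We have no matching example when $\Delta$ is a large multiple of $\log D$. Finally, our constant $c$ is very small, so Theorem 3 describes a growth rate and gives no numerical gain at the sizes met in practice.

## 6 Proofs

### 6.1 Probabilistic tools

#### 6.1.1 Moments of Gaussian polynomials

Let $g$ have the standard complex Gaussian law $\gamma$, with density $\pi^{-m}e^{-\|x\|^2}$ on $\mathbb C^m$. A symmetric tensor $A$ of order $j$ defines the polynomial $P(x)=\langle A,x^{\otimes j}\rangle$, where the pairing is bilinear. The monomials $x^\alpha$ are orthogonal in $L^2(\gamma)$, with squared norms $\alpha!$. Hence
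$$
\mathbb E|P(g)|^2=j!\,\|A\|^2,\qquad \mathbb E\sum_{i=1}^m|\partial_iP(g)|^2=j\,\mathbb E|P(g)|^2. \tag{2}
$$

Let $\gamma_h$ be the law of $h+g$. We use the logarithmic Sobolev inequality of Gross (1975) for $\gamma_h$, in the form
$$
\mathrm{KL}(\rho\,\|\,\gamma_h)\le\int\Big\|\tfrac12\nabla\log\tfrac{d\rho}{d\gamma}-h\Big\|^2d\rho , \tag{3}
$$
where $\nabla$ is the real gradient on $\mathbb C^m=\mathbb R^{2m}$.

Write $A[x^{\otimes i}]$ for the contraction of $i$ indices of $A$ with $x$, and set
$$
\alpha_i=\sup_{x\in\mathbb C^m,\ \|x\|=1}\|A[x^{\otimes i}]\| .
$$

**Lemma 10.** *For all integers $j,L\ge1$,*
$$
\big(\mathbb E|P(g)|^{2L^2}\big)^{1/L^2}\le(4e^2j)^j\max_{0\le i\le j}L^{j+i}\alpha_i^2 .
$$

With an unspecified constant depending on $j$, this follows from the chaos estimates of Latała (2006). We need the stated dependence on $j$. The proof uses a discrete form of the approximation by Gaussian mixtures in Eldan (2018) and in Eldan, Lehec and Shenfeld (2020).

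*Proof.* Assume $P\ne0$. Let $I=\mathbb E|P(g)|^{2L^2}$ and $f=|P|^{2L^2}/I$. Take independent $G_1,\dots,G_L$ with law $\gamma$, and put $X=L^{-1/2}\sum_sG_s$. Let $\mathbb Q$ be the probability with density $f(X)$, and let $\mathcal F_s=\sigma(G_1,\dots,G_s)$. Define the $\mathbb Q$-martingale
$$
M_s=\frac1{2\sqrt L}\,\mathbb E_{\mathbb Q}[\nabla\log f(X)\mid\mathcal F_s],\qquad0\le s\le L .
$$
A holomorphic $Q$ satisfies $\|\nabla|Q|^2\|^2=4|Q|^2\sum_i|\partial_iQ|^2$. Applying (2) to $P^{L^2}$, which has degree $jL^2$, gives
$$
\mathbb E_{\mathbb Q}\|M_L\|^2=\frac1{4L}\int\frac{\|\nabla f\|^2}f\,d\gamma=jL .
$$
The increments are orthogonal, so some $s\in\{1,\dots,L\}$ satisfies
$$
\mathbb E_{\mathbb Q}\|M_s-M_{s-1}\|^2\le j,\qquad\mathbb E_{\mathbb Q}\|M_{s-1}\|^2\le jL .
$$

Put $h=M_{s-1}$ and $f_s=\mathbb E[f(X)\mid\mathcal F_s]$. Under $\mathbb Q$, the conditional law $\rho$ of $G_s$ given $\mathcal F_{s-1}$ has density $f_s/f_{s-1}$ with respect to $\gamma$. Differentiating the polynomial $f_s$ gives $\frac12\nabla_{G_s}\log f_s=M_s$. So (3) yields $\mathbb E_{\mathbb Q}\mathrm{KL}(\rho\|\gamma_h)\le j$.

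We now bound $\mathbb E_{\mathbb Q}\log|P(G_s)|^2$ from both sides. Write $\|h\|^2=jLy$, so that $\mathbb E_{\mathbb Q}\,y\le1$. By orthogonality, (2), and $y^i\le e^{jy}$,
$$
\int|P|^2d\gamma_h=\sum_{i=0}^j\binom ji^2(j-i)!\,\|A[h^{\otimes i}]\|^2\le(4j)^je^{jy}\max_iL^i\alpha_i^2 .
$$
The entropy inequality $\int\log|P|^2d\rho\le\mathrm{KL}(\rho\|\gamma_h)+\log\int|P|^2d\gamma_h$ then gives
$$
\mathbb E_{\mathbb Q}\log|P(G_s)|^2\le j\log(4e^2j)+\log\max_iL^i\alpha_i^2 . \tag{4}
$$

For the other side, write $G_s=X/\sqrt L+Z$. The vector $Z$ is independent of $X$, and its law is invariant under multiplication by $e^{i\varphi}$. Both facts remain true under $\mathbb Q$, whose density depends only on $X$. The map $\zeta\mapsto\log|P(x+\zeta Z)|$ is subharmonic, so
$$
\mathbb E_{\mathbb Q}\log|P(G_s)|^2\ge\mathbb E_{\mathbb Q}\log|P(X)|^2-j\log L\ge\frac{\log I}{L^2}-j\log L .
$$
The last step uses $\int f\log f\,d\gamma\ge0$. Comparing with (4) proves the lemma. ∎

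#### 6.1.2 Moments of inner products

Let $j$ be even. For independent $z$ and $y$ we have $\mathbb E\langle z,y\rangle^j=\langle\mathbb Ez^{\otimes j},\mathbb Ey^{\otimes j}\rangle$, and so
$$
\|\langle z,y\rangle\|_{L^j}\le[z]_j[y]_j . \tag{5}
$$
Expanding the inner product of two sums and using (5) shows that $[\cdot]_j$ satisfies the triangle inequality. The definition also shows that $[z]_j$ is nondecreasing in $j$, and that
$$
\|\mathbb Ez\|\le[z]_j\le\max\|z\|,\qquad[z\mid S]_j\le\mathbb P(S)^{-1/j}[z]_j . \tag{6}
$$
Here $[z\mid S]_j$ is computed under the law conditioned on the event $S$. Finally, set
$$
w_j(z)=\sup_{x\in\mathbb R^m,\ \|x\|=1}\|\langle z,x\rangle\|_{L^j}.
$$

**Lemma 11.** *Let $j\ge2$ be even, let $L\ge1$ be an integer, and let $k=jL^2$. Then*
$$
[z]_j^2\le9\,[z]_k\max\big(w_j(z),\,L^{-1/2}[z]_j\big).
$$

*Proof.* Denote the maximum by $\omega$. Take $A=\mathbb Ez^{\otimes j}$, so that $P(x)=\mathbb E\langle z,x\rangle^j$.

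Let $x$ be a complex unit vector. Splitting it into real and imaginary parts and using Minkowski's inequality in $L^{j/2}$ gives $\|\langle z,x\rangle\|_{L^j}\le w_j(z)$. By Hölder's inequality,
$$
\|A[x^{\otimes i}]\|^2=\mathbb E\Big[\langle z,x\rangle^i\,\overline{\langle z',x\rangle}^{\,i}\langle z,z'\rangle^{j-i}\Big]\le w_j(z)^{2i}[z]_j^{2(j-i)}\le L^{j-i}\omega^{2j}.
$$

Let $B$ be the symmetric tensor of $P^{L^2}$. By (2), Lemma 10, and $k!\ge(k/e)^k$,
$$
\|B\|^2\le\frac{(4e^2jL^2\omega^2)^k}{k!}\le(4e^3\omega^2)^k\le(9\omega)^{2k}.
$$
Since $P\ge0$ on $\mathbb R^m$, Jensen's inequality gives
$$
[z]_j^{2k}=\big(\mathbb EP(z)\big)^{L^2}\le\mathbb E\big[P(z)^{L^2}\big]=\langle B,\mathbb Ez^{\otimes k}\rangle\le(9\omega[z]_k)^k .
$$
Taking $k$-th roots ends the proof. ∎

### 6.2 Geometric tools

The next lemma is the classical cap-averaging argument of Elias and Bassalygo, on the sphere.

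**Lemma 12.** *Let $0<\rho\le1/4$. A family of unit vectors of $\mathbb R^m$ with pairwise inner products at most $\rho$ has at most $C\rho^{-1}e^{8\rho m}$ members.*

*Proof.* Suppose that $N$ of the vectors lie in a cap $\{y:\langle y,v\rangle\ge\sqrt{2\rho}\}$, with $\|v\|=1$. The squared norm of their sum is at least $2\rho N^2$ and at most $N+\rho N^2$. Thus $N\le1/\rho$.

Now let $v=G/\|G\|$, with $G$ a real standard Gaussian vector. The cap contains the first basis vector as soon as $G_1\ge\sqrt{8\rho m}$ and $\sum_{i\ge2}G_i^2\le2m$. This has probability at least $ce^{-8\rho m}$. By rotation invariance the same bound holds for every unit vector, and averaging over $v$ concludes. ∎

We next turn the one-sided condition (1) into a moment bound. The step from one side to both uses the positivity of odd moments of inner products, a device also used by Kelley and Meka (2023).

**Lemma 13.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $U\subset\mathbb R^m\setminus\{x\}$ be finite, with (1) holding for all distinct $u,u'\in U$. Let $k\ge2$ be even and $0<\tau\le1/16$. Let $\mu$ be a probability on $U$, with mean $\bar u$, such that*
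$$
\mu_{\max}:=\max_u\mu(u)\le c_1\tau^{2k+2}e^{-32\tau m}. \tag{7}
$$
*Then $\xi:=\mathbb E_\mu\|u-\bar u\|^2-\frac12\mathbb E_\mu\|u-x\|^2$ is positive, and one can write*
$$
u-\bar u=a(u)z(u),\qquad a>0,\qquad\mathbb E_\mu a^2\le200\,\xi,\qquad[z]_k\le1 .
$$

*Proof.* Translate so that $x=0$, and let $\sigma^2=\mathbb E\|u\|^2>0$. Then $\xi=\sigma^2/2-\|\bar u\|^2$.

*A lower bound on $\xi$.* Write $\bar u=\|\bar u\|v$ with $\|v\|=1$, and put $s(u)=\langle u/\|u\|,v\rangle$. Let $U'=\{u:s(u)\ge\sqrt{1/2-\tau}\}$.

By (1), the directions $u/\|u\|$ have pairwise inner products at most $1/2$. At most one of them can therefore have $s>\sqrt3/2$. Project the other directions of $U'$ onto $v^\perp$. The projections have norm at least $1/2$ and pairwise inner products at most $\tau$. Lemma 12 with $\rho=4\tau$ gives $|U'|\le C\tau^{-1}e^{32\tau m}$.

For $c_1$ small enough, (7) implies $\mu(U')\le\tau/2$, and hence $\mathbb Es_+^2\le(1-\tau)/2$. Since $\|\bar u\|\le\mathbb E[\|u\|s_+]$, the Cauchy–Schwarz inequality yields
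$$
\xi\ge\tau\sigma^2/2>0 . \tag{8}
$$

*Rescaling.* Put $\tilde u=u-\bar u$ and $\phi(u)=\|\tilde u\|^2-\|u\|^2/2$, so that $\mathbb E\phi=\xi$. By (1), for all $u,u'\in U$,
$$
2\langle\tilde u,\tilde u'\rangle\le\phi(u)+\phi(u')+\|u\|^2\mathbf 1_{u=u'} . \tag{9}
$$
Averaging over $u'$ gives $0\le\phi(u)+\xi+\mu(u)\|u\|^2$. Define
$$
h(u)=\phi(u)+2\xi+\tau\|u\|^2/2 .
$$
Then $h\ge\phi$, and $\mathbb Eh\le4\xi$ by (8). Since $\mu_{\max}\le\tau/4$, we also have $h(u)\ge\xi+\tau\|u\|^2/4$.

Let $y(u)=\tilde u/\sqrt{h(u)}$. From $\|\tilde u\|^2=\phi(u)+\|u\|^2/2$ we get $\|y\|^2\le3/\tau$.

*Moments.* For $i\ge0$, let $U_i=\{2^i\xi\le h<2^{i+1}\xi\}$. These sets partition $U$, and $\mu_i:=\mu(U_i)\le4\cdot2^{-i}$ by Markov's inequality. For independent $u,u'$ with law $\mu$, set
$$
t_i=\langle y(u),y(u')\rangle\,\mathbf 1_{u,u'\in U_i}.
$$
By (9) and $\phi\le h$, we have $t_i\le2$ when $u\ne u'$.

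The exponent $k+1$ is odd, and $\mathbb Et_i^{k+1}=\|\mathbb E[y^{\otimes(k+1)}\mathbf 1_{U_i}]\|^2\ge0$. Therefore
$$
\mathbb E|t_i|^{k+1}\le2\,\mathbb E(t_i)_+^{k+1}\le2\big(2^{k+1}\mu_i^2+\mu_i\,\mu_{\max}(3/\tau)^{k+1}\big)\le8\cdot2^k\mu_i ,
$$
where the last step uses (7). As $|t|^k\le1+|t|^{k+1}$, it follows that $\mathbb Et_i^k\le9\cdot2^k\mu_i$. Hence
$$
\|\mathbb Ey^{\otimes k}\|\le\sum_i(\mathbb Et_i^k)^{1/2}\le21\cdot2^{k/2},
$$
and $[y]_k\le7$. Take $z=y/7$ and $a=7\sqrt h$. ∎

The last tool reweights a bipartite graph so that the endpoints of a random edge are weakly correlated. The passage from (ii) to (iii) is the classical bound of maximal correlation by hypercontractivity (Ahlswede and Gács, 1976).

**Lemma 14.** *Let $|U|,|V|\le n$, let $E\subset U\times V$ satisfy $|E|\ge\eta n^2>0$, and let $0<\theta\le1/2$. There is a probability $\pi$ on $E$, with marginals $\mu$ and $\nu$, such that:*

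*(i) all atoms of $\mu$ and $\nu$ are at most $\eta^{-2/\theta}/n$;*

*(ii) $\mathbb E_\pi[\phi(u)\psi(v)]\le\|\phi\|_{L^{1+\theta}(\mu)}\|\psi\|_{L^{1+\theta}(\nu)}$ for all $\phi,\psi\ge0$;*

*(iii) $(\mathbb E_\pi-\mathbb E_{\mu\otimes\nu})\langle\phi(u),\psi(v)\rangle\le\frac\theta2\big(\mathbb E_\mu\|\phi\|^2+\mathbb E_\nu\|\psi\|^2\big)$ for all vector-valued $\phi,\psi$;*

*(iv) $\mathbb E_\pi F\le\eta^{-1}\|F\|_{L^2(\mu\otimes\nu)}$ for all $F\ge0$.*

*Proof.* Let $p=1+\theta$. Give each point of $U$ and $V$ the weight $1/n$, so that both total weights are at most $1$. Choose $f,g\ge0$ with $\|f\|_p=\|g\|_p=1$ that maximize
$$
\Gamma=n^{-2}\sum_{(u,v)\in E}f(u)g(v).
$$
Constant functions show that $\Gamma\ge\eta$. Set $\pi(u,v)=f(u)g(v)/(\Gamma n^2)$ on $E$.

The equality case of Hölder's inequality gives
$$
\Gamma f(u)^\theta=\frac1n\sum_{v:(u,v)\in E}g(v)\le1 .
$$
Thus $\mu(u)=f(u)^p/n\le\eta^{-2/\theta}/n$, and likewise $\nu(v)=g(v)^p/n\le\eta^{-2/\theta}/n$. This is (i).

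Maximality, tested on $f\phi$ and $g\psi$, gives (ii).

For centered scalar $\phi,\psi$, apply (ii) to $1+s\phi$ and $1+s\psi$. Comparing the terms in $s^2$ as $s\to0$ gives $\mathbb E_\pi[\phi\psi]\le\frac\theta2(\mathbb E\phi^2+\mathbb E\psi^2)$. Centering and summing over coordinates gives (iii).

Finally, $\mathbb E_\pi F\le\Gamma^{-1}\|fgF\|_1\le\Gamma^{-1}\|fgF\|_p=\Gamma^{-1}\|F\|_{L^p(\mu\otimes\nu)}$, which gives (iv). ∎

### 6.3 Proofs for Section 3

#### 6.3.1 Proof of Proposition 7

Set
$$
w=(\varepsilon/21)^2,\qquad J=2j\log(1/w),\qquad\Lambda=(J+1)/w^2 .
$$
Choose an integer $L\ge w^{-2}$, depending only on $w$, such that $k:=jL^2\ge2J+e^2\Lambda$ for all $j\ge2$. For an event $S$, write $c_S=\mathbb E[z\mid S]$. By (6), whenever $\mathbb P(S)\ge e^{-k}$,
$$
\|c_S\|\le e,\qquad[z-c_S\mid S]_k\le2e . \tag{10}
$$

**Claim.** Every event $R$ with $\mathbb P(R)\ge e^{-J}$ contains an event $S$ with $\mathbb P(S)\ge e^{-k}$ and $[z-c_S\mid S]_j\le20\sqrt w$.

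Among the events $S\subset R$ of probability at least $e^{-k}$, choose one that maximizes
$$
\Psi(S)=\|c_S\|^2+\Lambda^{-1}\log\mathbb P(S).
$$
Since $\Psi(S)\ge\Psi(R)\ge-J/\Lambda$, (10) gives $\log\mathbb P(S)\ge-J-e^2\Lambda\ge J-k$.

Fix a unit vector $x$, and work conditionally on $S$. The variable $y=\langle z-c_S,x\rangle$ is centered, and $\|y\|_{L^k}\le2e$ by (5) and (10). Let $S'=S\cap\{y>w\}$ and $\alpha=\mathbb P(S'\mid S)$. We show that $\alpha<e^{-J}$.

Suppose first that $e^{-J}\le\alpha\le1-e^{-J}$. Both $S'$ and $S\setminus S'$ are then admissible in the maximization, so $\alpha\Psi(S')+(1-\alpha)\Psi(S\setminus S')\le\Psi(S)$. Consequently
$$
\begin{aligned}
\alpha\|c_{S'}-c_S\|^2&\le\alpha\|c_{S'}\|^2+(1-\alpha)\|c_{S\setminus S'}\|^2-\|c_S\|^2\\
&\le\frac{-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)}\Lambda\le\frac{\alpha(J+1)}\Lambda=\alpha w^2 .
\end{aligned}
$$
This contradicts $\langle c_{S'}-c_S,x\rangle>w$.

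Suppose next that $\alpha>1-e^{-J}$. Then
$$
w/2\le\mathbb Ey_+=\mathbb Ey_-\le\|y\|_{L^2}\,e^{-J/2}\le2ew^2,
$$
which is false because $w<1/441$.

So $\alpha<e^{-J}=w^{2j}$. The same holds for $-x$, and Hölder's inequality gives
$$
\|y\|_{L^j}\le w+\|y\|_{L^{2j}}(2w^{2j})^{1/(2j)}\le8w .
$$
Lemma 11 now yields $[z-c_S\mid S]_j^2\le18e\max(8w,2eL^{-1/2})\le400w$. The claim follows.

Starting from the whole space, remove such events $S$ one at a time, until the remainder $R_0$ has probability less than $w^{2j}$. Put $b=c_S$ on each removed $S$, put $b=0$ on $R_0$, and let $r=z-b$. Then $\|b\|\le e<3$.

By the Cauchy–Schwarz inequality, $[z\mathbf 1_{R_0}]_j^{2j}\le[z]_{2j}^{2j}\,\mathbb P(R_0)\le w^{2j}$. Therefore
$$
[r]_j^j=\|\mathbb Er^{\otimes j}\|\le\sum_S\mathbb P(S)(20\sqrt w)^j+w^j\le(21\sqrt w)^j=\varepsilon^j .
$$
∎

#### 6.3.2 Proof of Theorem 6

Let the graph have $\delta n^2$ edges, so that $\delta\le1/2$. If $\delta n<4$, then $\delta\le\min(1/2,4/n)\le n^{-1/3}$, which is enough. Assume from now on that $\delta n\ge4$.

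*Two neighborhoods joined by short edges.* Let $t=\lfloor\delta n/2\rfloor\ge\delta n/4$. Each vertex marks its $t$ longest incident edges, or all of them if it has fewer. At least $\delta n^2$ ordered pairs $(u,v)$ form an edge marked by neither endpoint. For such a pair, $u$ and $v$ have each marked $t$ edges that are at least as long as $uv$.

Let $U_x$ be the set of vertices $u$ that marked the edge $ux$. Each unmarked pair belongs to $U_x\times U_y$ for $t^2$ choices of $(x,y)$. So for some $x$ and $y$, the set $E$ of unmarked pairs in $U_x\times U_y$ satisfies
$$
|E|\ge\delta t^2\ge\eta n^2,\qquad\eta:=\delta^3/16 .
$$
The sets $U_x$ and $U_y$ may overlap. Every $(u,v)\in E$ satisfies
$$
\|u-v\|^2\le\tfrac12\|u-x\|^2+\tfrac12\|v-y\|^2 . \tag{11}
$$

*Parameters.* Take $\theta=\varepsilon=10^{-4}$. Let $\pi,\mu,\nu$ be given by Lemma 14, and let $L$ be given by Proposition 7. Set
$$
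j=2\lceil\log(1/\eta)\rceil\ge8,\qquad k=jL^2,\qquad\tau=\min\Big(\frac1{16},\frac{\log n}{64m}\Big).
$$
We will show that
$$
\eta^{-2/\theta}/n>c_1\tau^{2k+2}e^{-32\tau m}. \tag{12}
$$
This implies the theorem. Indeed $e^{32\tau m}\le\sqrt n$, so (12) gives
$$
\tfrac12\log n\le\log\tfrac1{c_1}+\tfrac2\theta\log\tfrac1\eta+(2k+2)\log\tfrac1\tau\le C\log\tfrac1\delta\cdot\log\Big(2+\frac m{\log n}\Big),
$$
that is, $\log(1/\delta)\ge c\kappa(n,m)$.

*The endpoints are correlated.* Suppose that (12) fails. By Lemma 14(i), Lemma 13 applies to $(U_x,\mu)$ and to $(U_y,\nu)$. It gives $\xi_1,\xi_2>0$ and factorizations
$$
\tilde u:=u-\bar u=a_1(u)z_1(u),\qquad\tilde v:=v-\bar v=a_2(v)z_2(v).
$$
We have
$$
\mathbb E_\pi\|u-v\|^2=\|\bar u-\bar v\|^2+\mathbb E_\mu\|\tilde u\|^2+\mathbb E_\nu\|\tilde v\|^2-2\,\mathbb E_\pi\langle\tilde u,\tilde v\rangle .
$$
Averaging (11) under $\pi$ therefore gives
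$$
\mathbb E_\pi\langle\tilde u,\tilde v\rangle\ge\tfrac12(\xi_1+\xi_2). \tag{13}
$$

*The correlation is too large.* Decompose $z_i=b_i+r_i$ by Proposition 7, and let
$$
F(u,v)=\langle z_1,z_2\rangle-\langle b_1,b_2\rangle=\langle r_1,z_2\rangle+\langle b_1,r_2\rangle .
$$
By (5) and (6), $\|F\|_{L^j(\mu\otimes\nu)}\le4\varepsilon$. Lemma 14(iv), applied to $|F|^{j/2}$, gives
$$
\|F\|_{L^4(\pi)}\le\|F\|_{L^{j/2}(\pi)}\le\eta^{-2/j}\,4\varepsilon\le4e\varepsilon .
$$
Since $\mathbb E_{\mu\otimes\nu}\langle\tilde u,\tilde v\rangle=0$,
$$
\mathbb E_\pi\langle\tilde u,\tilde v\rangle=(\mathbb E_\pi-\mathbb E_{\mu\otimes\nu})\langle a_1b_1,a_2b_2\rangle+(\mathbb E_\pi-\mathbb E_{\mu\otimes\nu})[a_1a_2F].
$$
By Lemma 14(iii), the first term is at most $900\,\theta(\xi_1+\xi_2)$.

For the second term, Lemma 14(ii) and $\frac43(1+\theta)\le2$ give
$$
\|a_1a_2\|_{L^{4/3}(\pi)}\le\|a_1\|_{L^2(\mu)}\|a_2\|_{L^2(\nu)}\le100(\xi_1+\xi_2).
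$$
Use Hölder's inequality under $\pi$ and the Cauchy–Schwarz inequality under $\mu\otimes\nu$. They bound the second term by $100(4e+4)\varepsilon(\xi_1+\xi_2)\le1500\,\varepsilon(\xi_1+\xi_2)$.

Altogether $\mathbb E_\pi\langle\tilde u,\tilde v\rangle\le0.24(\xi_1+\xi_2)$. This contradicts (13), so (12) holds. ∎

#### 6.3.3 Proof of Theorem 3

Consider $D$ points of $\mathbb R^\Delta$. By stability, we may assume that the points are distinct and that their pairwise distances are distinct. Say that a point $x\notin\sigma$ *extends* a $d$-simplex $\sigma$ if $\|x-y\|<\operatorname{diam}\sigma$ for all $y\in\sigma$. We combine the zero-persistence pairs used by Bauer (2021) with sampling in the manner of Clarkson and Shor (1989).

*Step 1. For every set $R$ of vertices, the size of the diagram is at most the number of $d$-simplices that meet $R$ or are extended by no point of $R$.*

Order the simplices by diameter, then by dimension, then by the number of vertices outside $R$, breaking the remaining ties arbitrarily. This refines the filtration. Each order $d$ bar is created by its own $d$-simplex $\sigma$, and it ends as soon as some cycle whose last simplex is $\sigma$ becomes a boundary (Edelsbrunner and Harer, 2010, Chapter VII).

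Suppose that $\sigma$ avoids $R$ and is extended by $x\in R$. Then $\sigma\cup\{x\}$ has the same diameter as $\sigma$, and $\sigma$ is its last facet. So the bar created by $\sigma$ has length zero.

*Step 2. In a set $T$ of $t\geq d+1$ vertices, at most $t^{d+1}e^{-c\kappa(t,\Delta)}$ of the $d$-simplices are extended by no point of $T$.*

Write each such simplex as $A\cup\{u,v\}$, where $uv$ is its longest edge and $|A|=d-1$. For fixed $A$, we check that these longest edges form a separated graph. Let $xu$ and $xu'$ be two of them, with $\|x-u'\|<\|x-u\|$. Every point of $A\cup\{x\}$ is within distance $\|x-u'\|$ of $u'$. If we had $\|u-u'\|<\|x-u\|$, then $u'$ would extend $A\cup\{x,u\}$. Hence (1) holds. It remains to apply Theorem 6 and to sum over at most $t^{d-1}$ sets $A$.

*Step 3. Choice of $R$.*

Let $s=\lceil\sqrt D\rceil$ and $t=s+d+1$. We may assume $t\le D$, since $C_d$ covers the remaining values of $D$. Pairs $(\sigma,R)$ with $|R|=s$ and $\sigma\cap R=\emptyset$ correspond bijectively to pairs $\sigma\subset T$ with $|T|=t$. By Step 2, the proportion of pairs in which no point of $R$ extends $\sigma$ is at most $(d+1)^{d+1}e^{-c\kappa(t,\Delta)}$.

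Choose $R$ for which this proportion is at most the average. By Step 1, the size of the diagram is at most
$$
sD^d+C_dD^{d+1}e^{-c\kappa(t,\Delta)} .
$$
Since $t\ge\sqrt D$, we have $\kappa(t,\Delta)\ge\kappa(D,\Delta)/4$. Also $s/D\le2D^{-1/2}\le2e^{-\kappa(D,\Delta)/4}$. The theorem follows. ∎

#### 6.3.4 Proof of Theorem 4

Let $\ell=\binom{d+1}2$, so that $\Delta\ge(\log D)^{12\ell}$. Take a prime $q\in[\sqrt\Delta/2,\sqrt\Delta]$, and let $k=\lceil\log D/\log q\rceil$. For $D$ large,
$$
k\le1+\frac{3\log D}{\log\Delta}\le1+\frac{\log D}{4\ell\log\log D}.
$$
In particular $2k\le\log D$, and
$$
k\le1+3\kappa,\qquad q\ge2\ell k,\qquad(2k)^{\ell k}\le\sqrt D . \tag{14}
$$

*The words.* Split the channels into $d+1$ groups, each of size at least $\lfloor D/(d+1)\rfloor$. Within a group, assign to the channels distinct polynomials over $\mathbb F_q$ of degree less than $k$. This is possible because $q^k\ge D$. View each polynomial as the word of its values in $\mathbb F_q^q$.

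For each group, draw a uniform vector of $\mathbb F_q^q$, independently across groups, and add it to all words of the group. Two words of the same group agree in at most $k-1$ positions.

*Counting cliques.* Fix one channel in each group. Their $d+1$ words are independent and uniform. At a given position, their symbols are all distinct with probability at least $1-\ell/q$. A prescribed pair is the only coincidence with probability at least $q^{-1}(1-\ell/q)$.

Assign disjoint sets of $k$ positions to the $\ell$ pairs. By (14), there are at least $(q/2k)^{\ell k}$ assignments. For each one, consider the event that every pair agrees exactly on its assigned set. These events are disjoint. So all pairs agree in at least $k$ positions with probability at least
$$
(q/2k)^{\ell k}\,q^{-\ell k}(1-\ell/q)^q\ge e^{-2\ell}(2k)^{-\ell k}.
$$
We can therefore fix the shifts so that the number $T$ of such $(d+1)$-tuples satisfies
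$$
T\ge\lfloor D/(d+1)\rfloor^{d+1}e^{-2\ell}(2k)^{-\ell k}.
$$
By (14), $T\ge2D^d$ for $D$ large.

*The window.* Encode a word $w$ by the indicator of its graph $\{(s,w_s):s\in\mathbb F_q\}\subset\mathbb F_q^2$, padded with zeros to length $\Delta$. Each row has exactly $q$ ones. Two rows whose words agree in $i$ positions have correlation
$$
\frac{i-q^2/\Delta}{q-q^2/\Delta},
$$
which increases with $i$.

At the scale corresponding to $i=k$, no edge lies inside a group. The complex thus has $T$ simplices of dimension $d$, none of dimension $d+1$, and at most $D^d$ of dimension $d-1$. Its $d$-th Betti number is at least $T-D^d\ge T/2$, and the diagram has at least that many points. The inequality $k\le1+3\kappa$ gives the stated bound. ∎

### 6.4 Proof of Proposition 8

Take a window that attains $N_d(D,\Delta)$, with columns $W_s$ indexed by $s\in\mathbb Z/\Delta\mathbb Z$. Let $(Z_t)$ be the stationary Markov chain that moves from $s$ to $s+1$ with probability $1-1/(2\Delta)$, and otherwise restarts from a uniform state. Set
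$$
Y_t=W_{Z_t}+\epsilon\zeta_t,
$$
where $\epsilon>0$ and the $\zeta_t$ are uniform on $[0,1]^D$, independent of each other and of the chain. Almost surely no channel is constant on a window.

A restart makes the future independent of the past, so $\beta(s)\le(1-1/(2\Delta))^s\le e^{-s/(2\Delta)}$.

With probability at least $1/2$, a given window contains no restart. It is then a perturbation of a cyclic shift of $W$, and a cyclic shift leaves the correlation matrix unchanged. For $\epsilon$ small enough, stability shows that its diagram has size at least $N_d(D,\Delta)$, and hence exactly that size. ∎
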